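\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{Tr}
\renewcommand{\paragraph}[1]{\subsubsection{#1}}

\begin{document}
\title{Straight-Through with Frozen Noise: From Factorized Approximations to the Posterior of Binary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Straight-Through with Frozen Noise}
\institute{}
\maketitle

\begin{abstract}
Straight-through (ST) training of Bernoulli weights with latent weight decay is known to be a mirror descent scheme for a factorized approximation of the posterior. However, every factorized distribution can be at KL divergence of order $d$ from the posterior of $d$ binary weights, even for a convex quadratic loss of rank one. We show that the same update passes this limit when its logistic noise is drawn once per run and only a small noise is refreshed. For a convex loss of rank $r$ with bounded coordinate curvature, the trained weights are within KL divergence $O(r\log d)$ of the true posterior after polynomially many steps. Up to the logarithm, no method with subexponentially many queries has a better guarantee. We refine the bound to a log-determinant of the curvature. For a Gaussian likelihood we also perturb the targets, obtain explicit weights that recover the posterior exactly, and give conditions under which the divergence tends to zero without them.
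\end{abstract}

\section{Introduction}

Networks with binary weights are usually trained through real-valued latent weights. The forward pass binarizes them, and the gradient at the binary point is applied to them unchanged~\cite{bc,bnn}. Shekhovtsov and Yanush~\cite{sy} gave this identity straight-through (ST) rule a meaning for Bernoulli weights. Their Proposition~1 identifies it with stochastic mirror descent in the weight probabilities. Their Proposition~2 adds weight decay and identifies the result with composite mirror descent for a factorized variational approximation to the posterior. The Bayesian learning rule leads to updates of the same form~\cite{meng,blr}.

These identifications do not say how close the result is to the posterior. The ST gradient is biased, so the usual theory of mirror descent does not apply to the variational objective. More importantly, a better gradient would not remove the main error. Data constrain sums of many weights, the posterior satisfies these constraints through correlations, and a factorized distribution has none. Convergence results for ST~\cite{li,eamaz} do not address this, because they bound the loss and say nothing about the distribution of the trained weights.

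Here we strengthen Proposition~2 of~\cite{sy} to a guarantee against the true posterior, at an accuracy that no factorized method can reach. We keep the backward pass and the weight decay, and freeze the logistic noise of the forward pass for the whole run. The latent weights then adapt to this noise, which creates the missing correlations. Theorem~\ref{t:main} bounds the KL divergence to the posterior by the metric entropy of the set of gradients, using only gradients at binary points. Theorem~\ref{t:det} gives a log-determinant bound. Theorem~\ref{t:exact} shows that with a Gaussian likelihood the method can be an asymptotically exact sampler. The first bound holds for any differentiable loss, but it has a term that measures non-convexity, and we control this term only for convex losses.

Sampling by solving a randomly perturbed problem is an old idea~\cite{pam,hj,rml,rto}. Its relation to our results, and other earlier work, is discussed in Appendix~\ref{a:related}.

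\section{Derivation and Analysis}

\paragraph{Notation}
Let $U(w)$ be the negative log-likelihood of the data, given as a differentiable function on $[-1,1]^d$. With a uniform prior the posterior is
\begin{equation}
\pi(w)=e^{-U(w)}/Z,\qquad w\in\{-1,1\}^d .
\end{equation}
We use logistic noise with cdf $F(x)=e^x/(2\cosh x)$. It satisfies $F'(x)=2F(x)F(-x)\le\frac12$ and $0<(\log F)'<2$. For a fixed $h\in\Real^d$ and a vector $z$ of independent logistic noises, $\sign(h-z)$ has the factorized law
\begin{equation}
p_h(w)=\prod_iF(w_ih_i)=e^{\ip hw}\Big/\prod_i2\cosh h_i .
\end{equation}
After rescaling the latent weights and the step size, the rule of~\cite[Prop.~2]{sy} reads
\begin{equation}\label{e:old}
w^t=\sign(\eta^t-z^t),\qquad \eta^{t+1}=(1-\gamma)\eta^t-\gamma\hat g^t .
\end{equation}
Here $z^t$ is fresh logistic noise, $\gamma\in(0,1)$, and $\hat g^t$ is an estimate of $\nabla U(w^t)$, for example from a mini-batch. We always assume that it is unbiased given $w^t$ and everything drawn earlier. The map $\clip$ is the projection onto $[-1,1]^d$, and $C$ denotes absolute constants.

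\paragraph{Derivation}
We first compare $\pi$ with an arbitrary $p_h$. Define
\begin{equation}
V(h)=\max_{w'\in\{-1,1\}^d}\big(-U(w')-\ip h{w'}\big),\qquad
\Gamma(w,h)=U(w)+\ip hw+V(h).
\end{equation}
Thus $\Gamma(w,h)\ge0$ is the amount by which $w$ fails to minimize the tilted loss $U+\ip h\cdot$. Bounding each term of $Z$ by $e^{V(h)+\ip h{w'}}$ gives $Z\le e^{V(h)}\prod_i2\cosh h_i$, which rearranges to
\begin{equation}\label{e:dom}
p_h(w)\le e^{\Gamma(w,h)}\,\pi(w)\qquad\text{for all }w,h .
\end{equation}
If $U$ is convex, any $m\in[-1,1]^d$ minimizes $U-\ip{\nabla U(m)}\cdot$ over the cube. Therefore
\begin{equation}\label{e:breg}
\Gamma(w,-\nabla U(m))\le U(w)-U(m)-\ip{\nabla U(m)}{w-m}.
\end{equation}
We call $\Delta(w)=\Gamma(w,-\nabla U(w))$ the \emph{defect} of $U$ at $w$. For a convex loss it is zero, and~\eqref{e:dom} yields
\begin{equation}\label{e:sum}
p_{-\nabla U(w)}(w)\le\pi(w),\qquad\text{hence}\qquad\sum_wp_{-\nabla U(w)}(w)\le1 .
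\end{equation}

This inequality has a dynamical meaning. Run~\eqref{e:old} with exact gradients and the same noise $z$ in every step. The iteration can stand still at $w$ exactly when $w=\sign(-\nabla U(w)-z)$, which has probability $p_{-\nabla U(w)}(w)$. So \emph{no configuration is a fixed point more often than the posterior would produce it}. Typically there is no binary fixed point, since some latent weights get trapped at their thresholds and oscillate. We add a small fresh noise in order to round these weights independently, and arrive at Algorithm~\ref{alg}. A step has the same cost as in~\eqref{e:old}, and $z$ can be stored as a random seed.

\begin{algorithm}[t]
\caption{Straight-Through with Frozen Noise}\label{alg}
draw $z\in\Real^d$ with independent entries of cdf $F$, and set $\eta^1=0$\;
\For{$t=1,\dots,T$}{
draw $\zeta^t$ uniformly from $[-1,1]^d$\;
$w^t=\sign(\eta^t-z-\rho\,\zeta^t)$\tcp*{$\rho>0$ is small}
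$\eta^{t+1}=(1-\gamma)\eta^t-\gamma\hat g^t$\tcp*{$\hat g^t$ estimates $\nabla U(w^t)$}
}
\end{algorithm}

Given $z$ and $\eta^t$, the entries of $w^t$ are independent with mean $m^t=\clip((\eta^t-z)/\rho)$. Only the \emph{undecided} weights, those in $S^t=\{i:|\eta^t_i-z_i|<\rho\}$, are random.

\subsection{Analysis}

We ask what factorized methods lose, how much of it Algorithm~\ref{alg} recovers, and whether more is possible. The proofs are in Appendix~\ref{a:analysis}.

\medskip\noindent\textbf{I)} How large is the error of factorization? Split the weights into $N$ blocks $I_1,\dots,I_N$ of even size $d/N$, and consider the convex loss of rank $N$
\begin{equation}\label{e:block}
U(w)=\frac\beta2\sum_{a=1}^N\Big(\sum_{i\in I_a}w_i\Big)^2,\qquad 0<\beta\le1,\qquad\lambda=\frac{\beta d}N .
\end{equation}

\begin{proposition}\label{p:mf}
For the loss~\eqref{e:block}, every mixture $q$ of $M$ factorized distributions satisfies
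\[
\KL(q\|\pi)\ge\tfrac N2\big(\lambda-\log(1+\lambda)-3\big)-\log M .
\]
The bound with $M=1$ also holds for the law of every iterate $w^t$ of~\eqref{e:old}, run from $\eta^1=0$ with exact gradients $\nabla U(w^t)$ and any step size.
\end{proposition}

For $N=\beta=1$ the divergence is at least $d/2-O(\log d)$. This applies to any estimator of the variational gradient, and even to ensembles of $e^{d/4}$ factorized solutions, with $d/4$ in place of $d/2$.

\medskip\noindent\textbf{II)} How close does Algorithm~\ref{alg} get? Let $\beta\ge0$ bound the coordinate curvature, in the sense that changing $w_i$ from $-1$ to $1$ in any binary vector raises $\partial_iU$ by at most $2\beta$. This holds if $\partial_{ii}U\le\beta$ on the cube.

\begin{theorem}\label{t:main}
Let the estimates $\hat g^t$ lie in a convex set $\mathcal G$ with $0\in\mathcal G\subseteq[-G,G]^d$, and let $K$ balls of $\ell_\infty$-radius $\rho$ cover $\mathcal G$. Let $q$ be the law of the iterate $w^\tau$ of Algorithm~\ref{alg}, where $\tau$ is independent and uniform on $\{1,\dots,T\}$. Then
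\[
\KL(q\|\pi)\le(1+\beta)(\log K+6\rho d)+\E\Delta(w^\tau)+dG\Big(\sqrt\gamma+\frac{2\gamma G}\rho+\frac2{\gamma T}\Big).
\]
\end{theorem}

\begin{corollary}\label{c:rank}
Let $U$ be convex, and let the estimates $\hat g^t$ lie in a fixed subspace of dimension $r\ge1$, with $\|\hat g^t\|_\infty\le G$ and $G\ge1$. For $\rho=r/d$, $\gamma=(3dG)^{-2}$ and $T\ge41(dG)^3$,
\[
\KL(q\|\pi)\le(1+\beta)\,r\,\big(\log(1+2Gd/r)+6\big)+1 .
\]
\end{corollary}

The algorithm does not need to know the subspace. For a generalized linear model, $r$ is at most the number of examples. \emph{On the rank-one loss above, freezing the noise lowers the divergence from order $d$ to $O(\log d)$.}

\medskip\noindent\textbf{III)} Can another method do much better? The factor $\beta r$ cannot be avoided, even with queries inside the cube.

\begin{proposition}\label{p:lower}
Let $\beta\ge5$ and $r\le d$. Let a randomized algorithm query $U$ and $\nabla U$ at $Q$ points of $[-1,1]^d$, where $Q+1\le e^{r/32}/4$, and output a binary vector with law $q$. There is a convex $U$ with coordinate curvature at most $\beta$, whose gradients lie in a subspace of dimension $r$ and have entries bounded by $2\beta$, such that $\KL(q\|\pi)\ge\beta r/16-\log2$.
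\end{proposition}

\section{Latent Weights Can Sample the Posterior!}\label{s:rest}

Theorem~\ref{t:main} does not require the iteration to converge. When it converges, the law of its limit can be written down, and this gives finer results. In this section $U$ is twice continuously differentiable and $0\preceq\nabla^2U\preceq A$ on the cube, for a fixed matrix $A$. We put $\beta=\max_iA_{ii}$ and $B=A+\rho I$. The proofs are in Appendix~\ref{a:rest}.

\paragraph{Rest Points}
We assume here that
\begin{equation}\label{e:mean}
\E[\hat g^t\mid\text{everything drawn before step }t]=\nabla U(m^t).
\end{equation}
For a quadratic loss this holds for Algorithm~\ref{alg} as it stands. For other losses it requires evaluating the gradient at $m^t$ in place of $w^t$, so that the undecided weights enter the forward pass by their means. A \emph{rest point} is a value $h$ of the latent weights with
\begin{equation}\label{e:rest}
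h=-\nabla U(m),\qquad m=\clip((h-z)/\rho).
\end{equation}
These are the optimality conditions for minimizing the strongly convex function $U(m)+\frac\rho2\|m\|^2+\ip zm$ over the cube. Hence there is exactly one rest point for each $z$. We write $S=\{i:|m_i|<1\}$ for its undecided set.

\paragraph{Smooth Convex Losses}
At the rest point the rank is replaced by a soft count of the large eigenvalues.

\begin{theorem}\label{t:det}
Let $q$ be the law of $\sign(h-z-\rho\zeta)$, where $h$ is the rest point and $\zeta$ is independent and uniform on the cube. Then $\E|S|\le\log_2\det(I+2B)$ and
\[
\KL(q\|\pi)\le(1+\beta+\rho)\log\det(I+2B).
\]
\end{theorem}

Note that $\log\det(I+2B)\le\log\det(I+2A)+2\rho d$. For bounded $\beta$, an eigenvalue $\lambda$ of $A$ thus costs $O(\log(1+\lambda))$, whereas in Proposition~\ref{p:mf} a large one costs about $\lambda/2$.

\paragraph{Gaussian Likelihood}
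Let $U(w)=\frac12\|Xw-y\|^2$ and $A=X\T X$. We freeze one more noise: we draw $\xi\sim\mathcal N(0,I)$ once and train on the targets $y+\xi$. The goal is still the posterior $\pi$ for the original targets. From the rest point $h$ of the perturbed loss we read out a binary vector $w$ as follows. A decided weight is kept, $w_i=\sign(h_i-z_i)$. An undecided weight is drawn independently with $\Pr(w_i=1)=F(h_i)$, as in~\eqref{e:old}. Define
\begin{equation}\label{e:W}
W=\exp\Big(\tfrac12\|\xi\|^2-\tfrac12\|\xi+X(w-m)\|^2\Big)\prod_{i\notin S}\frac{F(w_ih_i)}{F(w_ih_i-\rho)} .
\end{equation}

\begin{theorem}\label{t:exact}
Let $q$ be the law of this read-out and let $\Lambda=\log\det(I+6B)$.
\begin{enumerate}
\item[(a)] For all $X$, $y$ and $\rho>0$, the weighted law is exactly the posterior:
\[
\E\big[W\,\Ind\{w=w'\}\big]=\pi(w')\,\E W\qquad\text{for all }w'\in\{-1,1\}^d .
\]
\item[(b)] If $\rho d\le1$, $k\ge1$ and $\beta k^2\log(2d)\le1$, the unweighted law satisfies
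\[
\KL(q\|\pi)\le C\big(\beta k^2\log(2d)+(\rho d)^2+e^{\Lambda-k}\big).
\]
\end{enumerate}
In particular, $\KL(q\|\pi)\to0$ whenever $\rho d\to0$ and $\beta(1+\Lambda)^2\log(2d)\to0$.
\end{theorem}

The bound is uniform in the targets $y$, and it needs no assumption on $X$ other than the sizes of $\beta$ and $\Lambda$.

\paragraph{Number of Steps}
Both theorems carry over to finite runs.

\begin{proposition}\label{p:steps}
Assume~\eqref{e:mean} for the loss being trained. Let $G\ge\rho$ bound the entries of $\hat g^t$ and of the gradient of this loss on the cube; $G$ may depend on $\xi$. For every $\varepsilon>0$ there are $\gamma$ and $T$, with $1/\gamma$ and $T$ polynomial in $d$, $\beta$, $\E G$, $1/\rho$ and $1/\varepsilon$, such that using $\eta^T$ in place of $h$ increases $\KL(q\|\pi)$ in Theorems~\ref{t:det} and~\ref{t:exact} by at most $\varepsilon$.
\end{proposition}

\section{Examples}

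\paragraph{Generalized Linear Models}
Let $U(w)=\sum_{a=1}^N\ell_a(\ip{x_a}w)$ with $0\le\ell_a''\le\lambda$. Normalize the features so that $\|x_a\|\le1$ and $\sum_ax_{ai}^2\le N/d$ for all $i$. We can take $A=\lambda\sum_ax_ax_a\T$, which has rank at most $N$, trace at most $\lambda N$, and $\beta\le\lambda N/d$. By concavity of the logarithm, $\log\det(I+cA)\le N\log(1+c\lambda)$ for $c>0$. Take $\rho=d^{-2}$. For $\lambda N\le d$, Theorem~\ref{t:det} gives a divergence of at most $3N\log(1+2\lambda)+6/d$. For linear regression with a fixed noise variance $1/\lambda$, Theorem~\ref{t:exact} shows that \emph{the divergence tends to zero whenever $N^3\log d=o(d)$.}

\paragraph{Comparison on One Loss}
The loss~\eqref{e:block} is a regression problem of this form, and all our bounds apply to it with binary forward passes (Table~\ref{tab}). For a fixed $\lambda\ge6$ and $N^3\log d=o(d)$, every factorized approximation stays at divergence of order $N$, while ST with frozen noise is asymptotically exact.

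\begin{table}[t]
\centering
\caption{Bounds on $\KL(q\|\pi)$ for the loss~\eqref{e:block}. The last row uses $k=\Lambda+\log d$ and applies when its first term is below a small constant.}\label{tab}
\begin{tabular}{l@{\quad}l}
\toprule
Method & Divergence\\
\midrule
Any factorized law, or rule~\eqref{e:old} & $\ge\frac N2(\lambda-\log(1+\lambda)-3)$\\
Algorithm~\ref{alg}, random iterate & $O(N\log d)$\\
Algorithm~\ref{alg}, rest point & $\le3N\log(1+2\lambda)+6/d$\\
The same with frozen target noise & $O\big(\frac{\lambda N}d(N\log(1+6\lambda)+\log d)^2\log d+\frac1d\big)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The restriction of identity ST with weight decay to factorized posteriors comes from resampling its noise. With frozen noise, the same update approximates the true posterior of a convex model with an error set by the complexity of the gradients, and it can be asymptotically exact for a Gaussian likelihood. Three questions remain open. We have no bound on the defect for deep networks. We do not know whether the log-determinant bound holds with fully binary forward passes for non-quadratic losses. Finally, a logarithmic factor separates Corollary~\ref{c:rank} from Proposition~\ref{p:lower}.

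\appendix
\section{Related Work}\label{a:related}

\paragraph{Bayesian Learning of Binary Weights}
The methods of~\cite{sy,meng,blr} for binary weights work in the factorized Bernoulli family, so Proposition~\ref{p:mf} applies to all of them. Shekhovtsov~\cite{bv} showed that the large-scale implementation of~\cite{meng} reduces to deterministic ST with decay. Algorithm~\ref{alg} is close to that deterministic rule, with random thresholds in place of zero. We know of no earlier bound on the divergence between the output of an ST rule and the posterior.

\paragraph{Convergence of ST}
Li et al.~\cite{li} bound the loss of averaged latent weights for convex problems. Eamaz~\cite{eamaz} bounds the average loss of the quantized weights of one trained layer, with a sharp constant, using a potential from dual averaging (see also~\cite{dock}). Our potential $\Psi$ below is of this standard kind. A small loss does not imply a small divergence, which also requires nearly maximal entropy. That a linear tilt leaves few coordinates fractional under few linear constraints is a classical fact, used for quantization in~\cite{disc}.

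\paragraph{Sampling by Perturbation}
The rest point~\eqref{e:rest} solves a convex relaxation of Perturb-and-MAP~\cite{pam}. Independent perturbations of the coordinates give bounds on $\log Z$~\cite{bs,hj}; our bounds concern the law of the sample. Perturbing the targets is randomized maximum likelihood~\cite{rml}, which is exact for linear Gaussian models. Its correction by a Jacobian for continuous parameters is due to~\cite{rto}. The change of variables in Lemma~\ref{l:dens} is analogous to the one for the lasso in~\cite{zhou}, and the cancellation in Theorem~\ref{t:exact}(a) resembles that of the exchange algorithm~\cite{exch}.

\paragraph{Gibbs Measures of Low Complexity}
Covering numbers of the gradient come from Chatterjee and Dembo~\cite{cd} and Austin~\cite{austin}, and log-determinant error terms appear in Eldan~\cite{eldan}. These works estimate $\log Z$ or describe the structure of $\pi$, and do not analyze a training rule. For quadratic $U$, Glauber dynamics mixes rapidly when $A$ has a small norm~\cite{ekz}, and in certain models with one large eigenvalue~\cite{ms}. The running time bound of the low-rank sampler in~\cite{klr} is exponential in $\tr A$ for a convex quadratic loss. Theorem~\ref{t:exact} allows a growing number of growing eigenvalues in polynomial time.

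\section{Analysis of Algorithm~\ref{alg} and Lower Bounds}\label{a:analysis}

Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(x)=\clip(x/\rho)$, and put $\Psi(\eta)=\sum_i\psi(\eta_i-z_i)$. Then $\nabla\Psi(\eta^t)=m^t$. The function $\Psi$ is $1$-Lipschitz in the $\ell_1$ norm, and its gradient is $(1/\rho)$-Lipschitz in the Euclidean norm. If $\|\hat g^t\|_\infty\le G$ for all $t$, then also $\|\eta^t\|_\infty\le G$, and
\begin{equation}\label{e:step}
\Psi(\eta^{t+1})\le\Psi(\eta^t)-\gamma\ip{\hat g^t+\eta^t}{m^t}+2\gamma^2dG^2/\rho .
\end{equation}

\subsection{Proof of Theorem~\ref{t:main}}

Since $\mathcal G$ is convex and contains $0$, all iterates $\eta^t$ lie in $-\mathcal G$. Fix a set $\mathcal H$ of $K$ points such that each point of $-\mathcal G$ is within $\ell_\infty$-distance $\rho$ of one of them.

\paragraph{Reduction to the Gap $\Gamma$}
Let $\hat h$ be a point of $\mathcal H$ nearest to $\eta^\tau$ in $\ell_\infty$, with ties broken by a fixed rule, and let $P(w,h)=\Pr(w^\tau=w,\hat h=h)$. On this event $w_i(h_i-z_i)\ge-2\rho$ for all $i$. For fixed $w$ and $h$ this is a condition on $z$ alone, however $\eta^\tau$ depends on $z$. By $(\log F)'<2$ and~\eqref{e:dom},
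\[
P(w,h)\le\prod_iF(w_ih_i+2\rho)\le e^{4\rho d}p_h(w)\le e^{4\rho d+\Gamma(w,h)}\pi(w).
\]
Compare $P$ with the product of $\pi$ and the uniform law on $\mathcal H$. Marginalization does not increase KL divergence, and $\Gamma(w,\cdot)$ is $2$-Lipschitz in $\ell_1$. Hence
\begin{equation}\label{e:s1}
\KL(q\|\pi)\le\log K+4\rho d+\E\Gamma(w^\tau,\hat h)\le\log K+6\rho d+\E\Gamma(w^\tau,\eta^\tau).
\end{equation}

\paragraph{Number of Undecided Weights}
For $h\in\mathcal H$ let $n_h=\#\{i:|h_i-z_i|\le2\rho\}$. This is a sum of independent indicators of probability at most $2\rho$, so $\E e^{n_h}\le e^{2(e-1)\rho d}\le e^{4\rho d}$. Since $|S^t|\le\max_hn_h$, Jensen's inequality gives
\begin{equation}\label{e:s2}
\E|S^t|\le\log\sum_{h\in\mathcal H}\E e^{n_h}\le\log K+4\rho d .
\end{equation}

\paragraph{Bound on the Gap}
Write $g^t=\nabla U(w^t)$ and define $\bar\eta^1=0$, $\bar\eta^{t+1}=(1-\gamma)\bar\eta^t-\gamma g^t$. Each coordinate of $\eta^t-\bar\eta^t$ is a sum of martingale differences of second moment at most $G^2$, with weights $\gamma(1-\gamma)^j$. Its second moment is therefore at most $\gamma G^2$. As $V$ is $1$-Lipschitz in $\ell_1$, we get $\E V(\eta^t)\le\E V(\bar\eta^t)+dG\sqrt\gamma$. Convexity of $V$ gives
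\[
V(\bar\eta^t)\le V(-g^t)+\big(V(\bar\eta^t)-V(\bar\eta^{t+1})\big)/\gamma ,
\]
and by definition $V(-g^t)=\Delta(w^t)-U(w^t)+\ip{g^t}{w^t}$. We average over $t$ and use $\|\bar\eta^{T+1}\|_1\le dG$:
\begin{equation}\label{e:s3}
\E\Gamma(w^\tau,\eta^\tau)\le\E\Delta(w^\tau)+\E\ip{g^\tau+\eta^\tau}{w^\tau}+dG\sqrt\gamma+\frac{dG}{\gamma T}.
\end{equation}
Split $w^\tau$ into $m^\tau$ and $w^\tau-m^\tau$. Summing~\eqref{e:step} over $t$ and using unbiasedness,
\begin{equation}\label{e:s4}
\E\ip{g^\tau+\eta^\tau}{m^\tau}\le\frac{dG}{\gamma T}+\frac{2\gamma dG^2}\rho .
\end{equation}
Next, $\E\ip{\eta^t}{w^t-m^t}=0$. Conditionally on the past and on the other entries of $w^t$, the mean of $g^t_i(w^t_i-m^t_i)$ equals
\[
\tfrac12\big(1-(m_i^t)^2\big)\big(\partial_iU|_{w_i=1}-\partial_iU|_{w_i=-1}\big)\le\beta\,\Ind\{i\in S^t\}.
\]
So $\E\ip{g^\tau+\eta^\tau}{w^\tau-m^\tau}\le\beta\,\E|S^\tau|$. Combining this with~\eqref{e:s1}--\eqref{e:s4} proves the theorem.\qed

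\medskip
For Corollary~\ref{c:rank}, let $\mathcal G$ be the intersection of the subspace with $[-G,G]^d$. This is a ball of radius $G$ in a normed space of dimension $r$, so the volume bound gives $K\le(1+2G/\rho)^r$. The defect is zero, and the last term in Theorem~\ref{t:main} is at most $\frac13+\frac29+\frac{18}{41}\le1$.

\subsection{Proof of Proposition~\ref{p:mf}}

Let $n=d/N$ and let $g$ be a standard normal variable. For uniform signs $w_1,\dots,w_n$,
\[
\E\exp\Big(-\frac\beta2\Big(\sum_iw_i\Big)^2\Big)=\E\cos^n(\sqrt\beta g).
\]
The integrand on the right is non-negative because $n$ is even. For $|g|\le(1+\lambda)^{-1/2}$ it is at least $1-\lambda g^2/2\ge\frac12$, and this event has probability at least $0.48(1+\lambda)^{-1/2}$. Hence $\log Z\ge d\log2-\frac N2(\log(1+\lambda)+3)$.

With $H$ the entropy, $\KL(q\|\pi)=\E_qU-H(q)+\log Z$. It suffices to show
\begin{equation}\label{e:need}
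\E_qU+d\log2-H(q)\ge\beta d/2-\log M .
\end{equation}
For a factorized $q$ with means $m_i$ we have $\E_qU\ge\frac\beta2\sum_i(1-m_i^2)$, and Pinsker's inequality gives $d\log2-H(q)\ge\frac12\sum_im_i^2$. Since $\beta\le1$, this proves~\eqref{e:need} for $M=1$. The entropy of a mixture exceeds the mean entropy of its components by at most $\log M$, which gives the general case.

Under rule~\eqref{e:old} the latent weights stay constant within each block. If their Bernoulli mean in a block is $\mu$, the conditional mean of the squared block sum is $n(1-\mu^2)+n^2\mu^2\ge n$. Thus $\E U(w^t)\ge\beta d/2$, and~\eqref{e:need} follows from $H\le d\log2$.\qed

\subsection{Proof of Proposition~\ref{p:lower}}

We hide a random vertex, as is common in query lower bounds~\cite{fmv}. Write $x'=(x_1,\dots,x_r)$. For $s\in\{-1,1\}^r$ let
\[
U_0(x)=\frac\beta2\|x'\|^2,\qquad U_s(x)=U_0(x)-\frac\beta{2r}\Big(|\ip s{x'}|-\frac r4\Big)_+^2 .
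\]
The function $U_s$ is continuously differentiable, and its Hessian in $x'$ is piecewise $\beta I$ or $\beta(I-ss\T/r)$. So it is convex and has all the stated properties. It agrees with $U_0$ on the open set $R_s=\{x:|\ip s{x'}|<r/4\}$.

Run the algorithm on $U_0$ and draw $s$ uniformly and independently. By Hoeffding's inequality, each query, and the output, lies outside $R_s$ with probability at most $2e^{-r/32}$. With probability at least $\frac12$ they all lie in $R_s$, and then the run on $U_s$ is identical. So for some $s$ the output law on $U_s$ has $q(R_s)\ge\frac12$.

On binary points of $R_s$ the loss is $\beta r/2$, and at $w'=s$ it is smaller by $9\beta r/32$. Thus $\pi(R_s)\le2^re^{-9\beta r/32}\le e^{-\beta r/8}$ for $\beta\ge5$. Finally, $\KL(q\|\pi)\ge q(R_s)\log(1/\pi(R_s))-\log2\ge\beta r/16-\log2$.\qed

\section{The Law of the Rest Point}\label{a:rest}

We use the expansion $\sum_S\theta^{|S|}\det B_{SS}=\det(I+\theta B)$ over all subsets $S$, where the empty determinant is $1$.

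\begin{lemma}\label{l:dens}
The pair $(S,m)$ has the density
\begin{equation}\label{e:dens}
f(S,m)=\det\big(\nabla^2_{SS}U(m)+\rho I\big)\prod_{i\in S}F'(h_i-\rho m_i)\prod_{i\notin S}F(m_ih_i-\rho),
\end{equation}
where $h=-\nabla U(m)$. The density is taken with respect to Lebesgue measure on $m_S\in(-1,1)^S$ and counting measure on $S$ and on the signs $m_{S^c}$. Moreover, for each fixed $S$ and $m_S$,
\begin{equation}\label{e:face}
\sum_{m_{S^c}}\ \prod_{i\notin S}F(m_ih_i)\le1 ,
\end{equation}
and $\E\,\theta^{|S|}\le\det(I+\theta B)$ for all $\theta>0$.
\end{lemma}

\begin{proof}
Put $x=h-z$, so that $m=\clip(x/\rho)$. By existence and uniqueness of the rest point, the map
\[
x\mapsto z=-\nabla U(\clip(x/\rho))-x
\]
is a bijection of $\Real^d$. It is Lipschitz, so the hyperplanes $x_i=\pm\rho$ have null images. On each cell between these hyperplanes it is continuously differentiable. Its Jacobian there is block triangular, with absolute determinant $\rho^{-|S|}\det(\nabla^2_{SS}U(m)+\rho I)$. The density of $x$ is this determinant times $\prod_iF'(h_i-x_i)$.

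Within a cell, $m$ and $h$ depend only on $x_S$. For $i\notin S$, integrating over $m_ix_i>\rho$ gives $F(m_ih_i-\rho)$. Substituting $x_S=\rho m_S$ gives~\eqref{e:dens}.

Inequality~\eqref{e:face} is~\eqref{e:sum} for the convex function $U(m_S,\cdot)$ of the remaining coordinates. In~\eqref{e:dens}, the determinant is at most $\det B_{SS}$, and $F'\le\frac12$ is integrated over an interval of length $2$. With~\eqref{e:face} this shows that each set $S$ has probability at most $\det B_{SS}$. Summing over $S$ gives the last claim.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{t:det}}

By Jensen's inequality and Lemma~\ref{l:dens}, $\E|S|\le\log_2\det(I+2B)$.

Let $U_\rho=U+\frac\rho2\|\cdot\|^2$. On binary vectors it differs from $U$ by a constant, so it has the same $\pi$ and the same $\Gamma$. Put $\tilde h=-\nabla U_\rho(m)=h-\rho m$. The output $w$ agrees with $m$ outside $S$ and has independent entries with means $m_i$ on $S$. Hence $(w,S,m_S)$ has the density $f(S,m)\prod_{i\in S}\frac{1+w_im_i}2$. We have $F'(\tilde h_i)\le2F(w_i\tilde h_i)$ for $i\in S$, and $m_ih_i-\rho=w_i\tilde h_i$ for $i\notin S$. The density is therefore at most
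\[
p_{\tilde h}(w)\det B_{SS}\prod_{i\in S}(1+w_im_i)\le e^{\frac12(w-m)\T B(w-m)}\,\pi(w)\det B_{SS}\prod_{i\in S}(1+w_im_i),
\]
where we applied~\eqref{e:dom} and~\eqref{e:breg} to $U_\rho$. Since $\int_{-1}^1(1+w_im_i)\,dm_i=2$, the function
\[
\pi(w)\,\frac{\det B_{SS}}{\det(I+2B)}\prod_{i\in S}(1+w_im_i)
\]
is a probability density in $(w,S,m_S)$ whose $w$-marginal is $\pi$. Comparing the two joint laws and marginalizing,
\[
\KL(q\|\pi)\le\log\det(I+2B)+\tfrac12\E(w-m)\T B(w-m).
\]
By conditional independence, the last expectation equals $\E\sum_{i\in S}B_{ii}(1-m_i^2)\le(\beta+\rho)\E|S|$. The theorem follows because $2\log2>1$.\qed

\subsection{Proof of Theorem~\ref{t:exact}}

Let $\varphi$ be the standard normal density and put $\delta=w-m$, which vanishes outside $S$. Given $\xi$, Lemma~\ref{l:dens} applies to the loss $\frac12\|Xm-y-\xi\|^2$. For this loss $h=X\T v$ with $v=y+\xi-Xm$. The joint density of $(\xi,S,m_S,w)$ is
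\[
\varphi(\xi)\det B_{SS}\prod_{i\in S}F'(h_i-\rho m_i)F(w_ih_i)\prod_{i\notin S}F(w_ih_i-\rho),
\]
where $m_{S^c}=w_{S^c}$. After multiplication by $W$ it becomes
\begin{equation}\label{e:tilt}
\varphi(\xi+X\delta)\,p_h(w)\,\det B_{SS}\prod_{i\in S}F'(h_i-\rho m_i).
\end{equation}

\paragraph{Exactness}
For fixed $(S,m_S,w)$, the substitution $\xi\to v$ is a translation, and $\xi+X\delta=v+Xw-y$. In the product of the first two factors of~\eqref{e:tilt}, the terms $\ip v{Xw}$ cancel:
\[
\varphi(v+Xw-y)\,p_{X\T v}(w)=e^{-U(w)}\,\frac{\varphi(v)\,e^{\ip vy}}{\prod_i2\cosh(X\T v)_i}.
\]
So~\eqref{e:tilt} is $e^{-U(w)}$ times a function of $(v,S,m_S)$ alone. Integrating out these variables proves (a). The integral is finite by the next step.

\paragraph{Tail of the Undecided Set}
Fix $S$ and integrate~\eqref{e:tilt} in the original variables. For $i\in S$ use $F'(h_i-\rho m_i)F(w_ih_i)\le\frac12$. For fixed $\xi$, $m_S$ and $w_S$, the vector $\delta$ does not depend on $w_{S^c}$, so the sum over $w_{S^c}$ is bounded by~\eqref{e:face}. The integral of $\varphi(\xi+X\delta)$ over $\xi$ is then $1$, and the pairs $(m_S,w_S)$ have total measure $4^{|S|}$. Hence the weighted mass of $S$ is at most $2^{|S|}\det B_{SS}$. Since $2e<6$, this and Lemma~\ref{l:dens} give
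\begin{equation}\label{e:tail}
\E\big[We^{|S|}\big]\le e^\Lambda,\qquad\E\big[e^{|S|}\,\big|\,\xi\big]\le e^\Lambda .
\end{equation}

\paragraph{Divergence}
We may assume $\beta>0$; the case $X=0$ follows from the same argument with $b=0$ below. Let $Y=\log W$. The joint law reweighted by $W/\E W$ has $w$-marginal $\pi$ by (a). Therefore
\begin{equation}\label{e:klw}
\KL(q\|\pi)\le\log\E W-\E Y\le\E\big[e^Y-1-Y\big].
\end{equation}
Put $b=\|X\T\xi\|_\infty/\sqrt{\beta\log(2d)}$. The entries of $X\T\xi$ are centered normal with variance at most $\beta$. By a union bound, $\Pr(b>u)\le(2d)^{1-u^2/2}\le2^{1-u^2/2}$ for $u\ge\sqrt2$. So each exponential moment of $b$ is bounded by an absolute constant.

We have $|\delta_i|\le2$ and $\|X\delta\|\le2\sqrt\beta\,|S|$, and the logarithm of the product in~\eqref{e:W} lies in $[0,2\rho d]$. Thus
\[
|Y|\le2|S|\,\|X\T\xi\|_\infty+2\beta|S|^2+2\rho d .
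\]
Let $\epsilon=k\sqrt{\beta\log(2d)}\le1$ and $\bar Y=(\epsilon+\rho d)(2b+3)$. Since $2\beta k^2\le3\epsilon$,
\[
|Y|\le\bar Y\max\{1,(|S|/k)^2\}.
\]
On the event $|S|\le k$ we have $e^Y-1-Y\le\frac12\bar Y^2e^{\bar Y}$. As $\epsilon+\rho d\le2$, the mean of this bound is at most $C(\epsilon+\rho d)^2$.

On the event $|S|>k$ we have $(|S|/k)^2\le(1+|S|-k)^2\le2e^{|S|-k}$, and so
\[
e^Y-1-Y\le W+|Y|\le(W+2\bar Y)\,e^{|S|-k}.
\]
The variable $\bar Y$ depends only on $\xi$, so by~\eqref{e:tail} the mean of this bound is at most $Ce^{\Lambda-k}$. Substituting both estimates into~\eqref{e:klw} proves (b). For the final claim, take $k=\Lambda+\omega$ with $\omega\to\infty$ slowly enough.\qed

\subsection{Proof of Proposition~\ref{p:steps}}

\paragraph{Convergence of the Latent Weights}
Condition on the frozen noises, and let $U$ denote the loss being trained. Put $D_t=\Psi(\eta^t)-\Psi(h)-\ip m{\eta^t-h}$. Convexity and smoothness of $\Psi$ give
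\[
\tfrac\rho2\|m^t-m\|^2\le D_t\le\ip{\eta^t-h}{m^t-m},\qquad D_1\le2dG .
\]
By~\eqref{e:rest}, $\nabla U(m^t)+\eta^t=(\nabla U(m^t)-\nabla U(m))+(\eta^t-h)$. Monotonicity of $\nabla U$ therefore gives $\ip{\nabla U(m^t)+\eta^t}{m^t-m}\ge D_t$. With~\eqref{e:mean} and~\eqref{e:step},
\[
\E D_{t+1}\le(1-\gamma)\E D_t+2\gamma^2dG^2/\rho .
\]
Let $n=\lceil\gamma^{-1}\log\gamma^{-1}\rceil$, so that $(1-\gamma)^n\le\gamma$. For $t>n$, using $G\ge\rho$, we get $\E D_t\le4\gamma dG^2/\rho$. Hence $\E\|m^t-m\|_1\le3dG\sqrt\gamma/\rho$.

Take $T=2n+1$ and unroll the last $n$ updates of $\eta^T_i-h_i$. The initial term is at most $2\gamma G$. The martingale part has mean absolute value at most $G\sqrt\gamma$, as in Appendix~\ref{a:analysis}. The remainder is a combination of the differences $\partial_iU(m^t)-\partial_iU(m)$ with total weight at most $1$. Each difference is bounded by $\beta\|m^t-m\|_1$, because $|\partial_{ij}U|\le\beta$. Averaging also over the frozen noises,
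\begin{equation}\label{e:kappa}
\E|\eta^T_i-h_i|\le\kappa:=3\sqrt\gamma\,(1+\beta d/\rho)\,\E G .
\end{equation}

\paragraph{Stability of the Read-Out}
In Theorem~\ref{t:det}, use the same $\zeta$ for $\eta^T$ and for $h$. The two outputs then differ with probability at most $d\kappa/(2\rho)$.

The read-out of Theorem~\ref{t:exact} is discontinuous where $x_i=h_i-z_i$ equals $\pm\rho$, so we bound the probability of being near these values. Change $z_i$ with all other noises fixed, and denote the resulting increments at the rest point by $\dot z,\dot x,\dot h,\dot m$. Then $\dot h=-A\dot m$. For $j\ne i$ we have $\dot h_j=\dot x_j$, and hence $\dot m_j\dot h_j\ge0$. It follows that $\dot m\T A\dot m\le|\dot m_i||\dot h_i|$. The Cauchy--Schwarz inequality gives $\dot h_i^2\le\beta\,\dot m\T A\dot m$. Thus $|\dot h_i|\le\beta|\dot m_i|\le\beta|\dot x_i|/\rho$, and $|\dot z_i|\le(1+\beta/\rho)|\dot x_i|$.

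Since $F'\le\frac12$, the variable $x_i$ is within $\sqrt\kappa$ of $\pm\rho$ with probability at most $2\sqrt\kappa\,(1+\beta/\rho)$. By~\eqref{e:kappa} and Markov's inequality, $|\eta^T_i-h_i|>\sqrt\kappa$ with probability at most $\sqrt\kappa$. Outside these two events both read-outs treat coordinate $i$ by the same case. They can therefore be coupled so that they differ with probability at most $d\big(\sqrt\kappa\,(3+2\beta/\rho)+\kappa/2\big)$.

\paragraph{Continuity of the Divergence}
If two laws on $2^d$ points are at total variation distance $u$, their entropies differ by at most $ud\log2+H_2(u)$, where $H_2$ is the binary entropy~\cite{aud}. The gradient of the unperturbed loss has entries bounded by $\E G$, since it is the mean over $\xi$ of the perturbed gradient. So this loss varies by at most $2d\,\E G$ over the cube. The divergences of the two laws from $\pi$ thus differ by at most $ud(\log2+2\E G)+H_2(u)$. By the two preceding steps, this is at most $\varepsilon$ for a polynomially small $\gamma$.\qed

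\end{document}
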